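# Escaping Every Saddle Point in Constrained Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the projected stochastic subgradient method for a Lipschitz function over a compact convex set. Both are semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. The noise is an arbitrary bounded, unbiased sampling error plus a Gaussian perturbation of any fixed size. We prove that with step size $\eta$ the iterates settle near a set of true local minimizers within $\eta^{-q}$ steps, where $q$ depends on the problem but not on $\eta$. No strict saddle, complementarity, genericity or smoothness assumption is made, and no quadratic subproblem is solved. It follows that step sizes $k^{-\alpha}$ give almost sure convergence to local minimizers for every small $\alpha>0$. Finally, we show that the exponent must depend on the instance: for each $\alpha\in(0,1)$, the method can converge to a strict saddle point of a polynomial over a three-dimensional box.

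## 1 Introduction

Many nonconvex problems in machine learning have no spurious local minima, so solving them amounts to not getting stuck at a saddle point. In practice this task is left to the noise of a stochastic gradient method. We ask whether, and how quickly, such a method finds a local minimizer of

$$\text{minimize } f(x)\qquad\text{subject to } x\in\mathcal C, \tag{1}$$

where $\mathcal C\subset\mathbb R^d$ is compact and convex and $f$ is Lipschitz.

The usual approach replaces local minimality by second-order stationarity. Mokhtari, Ozdaglar and Jadbabaie [20] showed that an approximate second-order stationary point of a smooth problem (1) can be reached in polynomially many iterations, provided that quadratic programs over $\mathcal C$ can be solved up to a constant factor. Two obstacles separate such a result from the original goal. The quadratic subproblem is NP-hard already for linear constraints [21]. Moreover, passing from second-order stationarity to local minimality requires a strict saddle assumption, which fails for simple polynomials.

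**Contributions.** We show that the projected stochastic subgradient method overcomes both obstacles on every tame problem. With step size $\eta$, it reaches a neighborhood of a set of local minimizers after $\eta^{-q}$ steps and then stays there (Theorem 1). It therefore comes within distance $\epsilon$ of a true local minimizer in $\mathrm{poly}(1/\epsilon)$ steps. With step sizes $k^{-\alpha}$ and $\alpha<1/q$, almost surely every accumulation point is a local minimizer (Theorem 2). No single $\alpha\in(0,1)$ works for all instances, even in dimension three (Theorem 3).

The difficulty is that sampling noise is anisotropic and depends on the state, so there is no Gibbs distribution to work with. Fluctuations across a narrow valley can then produce a steady drift along it. An escape may have to cross $\log(1/\eta)$ length scales against this drift, and a polynomial bound allows only a constant average cost per scale. Our main technical result, Proposition 3, shows that in a tame landscape the excess drift is summable over the scales.

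Our constants are not explicit, and they depend on the instance. The results are thus compatible with the NP-hardness of locating a local minimizer [1].

### 1.1 Related work

**Unconstrained case.** Stochastic approximation avoids linearly unstable points [24], and perturbed gradient methods leave strict saddles in polynomial time [12, 15]. Third-order methods handle some degenerate saddles [2]. For nonsmooth tame functions, the stochastic subgradient method accumulates only at Clarke critical points [8]. It reaches local minimizers after a generic linear tilt, under weak convexity or subdifferential regularity [5, 7]. Without regularity it can be attracted to nonminimizing points [18, 19], although Gaussian noise excludes some of these [19].

For smooth objectives, large deviations theory shows that nonminimizing critical sets are visited exponentially rarely in the long run [4]. It resolves times only up to factors $e^{o(1/\eta)}$. Polynomial bounds through spectral gaps and isoperimetry are available for Langevin dynamics [14, 25], and they rely on reversibility. The preprint [3] studies polynomial escape times in a model of deep learning with Fisher-scaled noise.

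**Constrained case.** Second-order stationarity is studied in [20, 21], and through barriers in [11]. Nouiehed, Lee and Razaviyayn [21] showed that projected gradient descent can converge to a strict saddle from an open set. They conjectured that noise does not help. Theorems 2 and 3 show that the answer depends on whether the step exponent is chosen before or after the instance.

Our geometric tools are Mostowski's Lipschitz stratifications, as developed in [13, 22, 23]. Estimates like the last assertion of Lemma 1 go back to Parusiński [23]. Lai and Song [17] and Chzhen and Schechtman [6] applied these stratifications to the convergence of subgradient methods. Approximations with gradients tangent to strata were constructed in the $C^1$ category by Drusvyatskiy and Larsson [10].

## 2 Preliminaries and Definitions

We fix a polynomially bounded o-minimal structure on $\mathbb R$ and call its sets and functions *definable* [9]. The reader may think of semialgebraic sets, or of globally subanalytic sets, which cover real-analytic objectives on compact domains. We write $\partial f$ for the Clarke subdifferential, $N_{\mathcal C}$ for the normal cone, and $\mathcal C_t=\{x\in\mathcal C: f(x)\le t\}$.

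**Assumption 1.** The set $\mathcal C$ is compact, convex and definable. The function $f:\mathbb R^d\to\mathbb R$ is definable and $G$-Lipschitz.

Only the values of $f$ near $\mathcal C$ matter, so local Lipschitz continuity is enough.

**Definition 1.** A *minimal component with value $c$* is a connected component of $\mathcal C_c$ on which $f\equiv c$.

Since $\mathcal C_c$ has finitely many components, every point of a minimal component is a local minimizer. The local minimum values form a countable definable set, which is therefore finite. Hence there are finitely many minimal components, and they are compact and pairwise disjoint.

If $Z$ is a minimal component with value $c$, the component of $\mathcal C_{c+t}$ containing $Z$ shrinks to $Z$ as $t\downarrow0$, by compactness. By polynomial boundedness, it lies within distance $O(t^\theta)$ of $Z$ for some $\theta>0$.

**Assumption 2.** The noise is $\xi_k=\zeta_k+\sigma\omega_k$ with $\sigma>0$ fixed. Given the past, which includes the iterate $x_k$ and its subgradient $g_k$, the vector $\zeta_k$ has mean zero and norm at most $G$. The vector $\omega_k$ is standard Gaussian and independent of the past and of $\zeta_k$.

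Throughout, $K$ is a constant that may change from line to line. It depends on $f,\mathcal C,G,\sigma$ and on the definable families under discussion, but never on the parameters of those families.

A *stratification* in $\mathbb R^m$ is a chain of closed sets $\emptyset=Y^{-1}\subset Y^0\subset\dots\subset Y^m$ such that $Y^0$ is finite and nonempty, and each $Y^j\setminus Y^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. The components of these manifolds are the *strata*. A vector field is *tangent* if it is tangent to every stratum. A *test function* is a function whose gradient is Lipschitz and tangent. We put $d_j=\operatorname{dist}(\cdot,Y^j)$ and $d_{-1}=\infty$.

**Proposition 1.** *For every $c\in\mathbb R$ there is a stratification in a space $\mathbb R^m\supset\mathbb R^d$, depending definably on $c$, in which $\mathbb R^d$ and $\mathcal C$ are unions of strata. It has the following properties, where $g\in\partial f(x)$ is arbitrary.*

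*(a) For every unit vector $V$ and every $\delta>0$, there is a test function $\varphi$ with $(K/\delta)$-Lipschitz gradient such that*
$$|\varphi(x)-V^\top x|\le K\delta,\qquad \|\nabla\varphi\|\le K,\qquad |\nabla\varphi(x)^\top g|\le K|f(x)-c|/\delta .$$
*If $w\in Y^j$, $d_{j-1}(w)\ge\delta$ and $V$ is tangent at $w$, we may also require $\nabla\varphi(w)=V$.*

*(b) For every line $a(t)=a_0+ta_1$ in $\mathbb R^d$, possibly constant, there is a nonempty set $E$ of at most $K$ levels with the following property. For $t\notin E$ and $B=K/\operatorname{dist}(t,E)$, there is a test function $\varphi$ with $B$-Lipschitz gradient such that*
$$\nabla\varphi(a(t))=a_1,\qquad |\nabla\varphi(x)^\top g-1|\le B\,|f(x)-t| .$$

The functions in (a) are approximate coordinates on which subgradients have little effect near the level $c$. The functions in (b) act as clocks, since near the level $t$ the dynamics decreases them at unit rate. Note that $d_d=0$ on $\mathbb R^d$, and that the gradient of a test function is orthogonal to $N_{\mathcal C}(x)$ at each $x\in\mathcal C$.

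## 3 Main Result

We analyze the following method, in which $\pi_{\mathcal C}$ is the Euclidean projection.

> **Algorithm 1: Projected stochastic subgradient method**
>
> **Require:** $x_0\in\mathcal C$ and deterministic step sizes $\eta_k>0$.
>
> **For** $k=0,1,\dots$: choose $g_k\in\partial f(x_k)$ and set $x_{k+1}=\pi_{\mathcal C}\big(x_k-\eta_k(g_k+\xi_k)\big)$.

**Theorem 1.** *Under Assumptions 1 and 2, there are $q,K,\bar\eta>0$, depending only on $f,\mathcal C,G,\sigma$, with the following property. Let $\eta\le\bar\eta$ and $\eta^{-q}\le n\le \exp(\eta^{-1/2})$. Run Algorithm 1 for $n$ steps from any $x_0\in\mathcal C$, with $\eta_k\in[\eta,2\eta]$. With probability at least $1-1/n$, there is a minimal component $Z$, with value $c$, such that all iterates $x_k$ with $\eta^{-q}\le k\le n$ lie in the connected component of*
$$\mathcal C_{\,c+K\eta\log n}$$
*that contains $Z$.*

By the remark after Definition 1, these iterates are within $O((\eta\log n)^\theta)$ of a local minimizer. In particular, if all local minimizers are global, the method solves (1) to accuracy $\epsilon$ in $\mathrm{poly}(1/\epsilon)$ steps, however degenerate the saddle points are.

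The algorithm has a single update, but its analysis has two stages. Section 4 shows that the objective decreases, up to small fluctuations, until it is near one of finitely many levels. Section 5 shows that the iterates then pass below this level with polynomial probability, unless they are near a minimal component. Alternating the two stages gives Theorem 1.

In both sections, $\eta$ is small, $\eta_k\in[\eta,2\eta]$ and $\lambda=\log(1/\eta)$. The statements also apply conditionally on the past at any stopping time.

## 4 First Stage: Descent to an Exceptional Level

A single step of Algorithm 1 need not decrease $f$, even in expectation. The next result shows that the increases do not accumulate.

**Proposition 2.** *(a) For $n\ge1/\eta$ and $h>0$,*
$$\mathbb P\big(f(x_b)>f(x_a)+h\ \text{ for some } a\le b\le n\big)\le n^K e^{-h/(K\eta)} .$$

*(b) There is a finite set $E$, independent of $\eta$, such that with probability at least $1/2$ some $k\le\eta^{-4}$ satisfies $f(x_k)\le f(x_0)$ and $\operatorname{dist}(f(x_k),E)\le K\eta\lambda$.*

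The linear dependence on $h/\eta$ in the exponent is essential. In the second stage we steer the iterates along an unlikely route, and leaving the current sublevel set must be less likely still.

## 5 Second Stage: Escape from Saddle Points

By Proposition 2, the iterates explore a band of levels of width about $\eta\lambda$. In such a band, Proposition 1(a) bounds the cost of crossing one dyadic length scale by $K\lambda$, in logarithmic probability. Over $\lambda$ scales this is too much. We need test functions with much smaller drift. For $a,b>0$, write $[a:b]=\min(a/b,b/a)$.

**Proposition 3.** *There is $\theta>0$ with the following property. For all $a\in\mathbb R^d$, $c\in\mathbb R$ and $H,\eta>0$, there are at most $K$ radii $M_i>0$ such that, whenever $\kappa:=\max_i[s:M_i]\le1/2$, some function $\varphi$ on $B(a,s)$ with $K$-Lipschitz gradient satisfies*
$$
\begin{aligned}
\big|\varphi(x)-\tfrac12\|x-a\|^2\big|&\le K\kappa^\theta s^2,\\
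|\nabla\varphi(x)^\top g|&\le K\kappa^\theta H&&\text{if } |f(x)-c|<H,\ g\in\partial f(x),\\
|\nabla\varphi(x)^\top\nu|&\le K\eta\|\nu\|&&\text{if } x\in\mathcal C,\ \nu\in N_{\mathcal C}(x).
\end{aligned}
$$

The errors $\kappa^\theta$ have a bounded sum over all dyadic radii $s$. Geometrically, a tame landscape cannot keep twisting as one zooms in on a point. At most scales it only stretches, and a stretching is generated by a gradient field. This yields the escape estimate.

**Proposition 4.** *For every sufficiently large constant $A$ there is $K_A$ with the following property. Let $h=A\eta\lambda$ and $c\in\mathbb R$, and let $x_0$ and $y$ lie in the same component of $\mathcal C_{c+h}$. With probability at least $\eta^{K_A}$, some $k\le\eta^{-4}$ satisfies $\|x_k-y\|\le\eta$ or $f(x_k)\le c-h$.*

Connectedness of the sublevel set takes the place of negative curvature. The way down may be curved, arbitrarily narrow, or contained in the boundary of $\mathcal C$.

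## 6 Extension to Decreasing Step Sizes

Applying Theorem 1 on dyadic blocks of iterations gives almost sure convergence.

**Theorem 2.** *Under Assumptions 1 and 2, let $\eta_k=\eta_0(k+1)^{-\alpha}$ with $\eta_0>0$ and $0<\alpha<1/q$. Almost surely there is a minimal component $Z$, with value $c$, such that*
$$\operatorname{dist}(x_k,Z)\to0\qquad\text{and}\qquad f(x_k)-c=O(k^{-\alpha}\log k).$$
*In particular, every accumulation point is a local minimizer of (1).*

The exponent cannot be chosen from the dimension alone, even if all saddle points are strict in the sense of [20].

**Theorem 3.** *For every $\alpha\in(0,1)$ there are an integer $p$ and noise satisfying Assumption 2 with the following property. Let*
$$f(y,z)=y\|z\|^2-y^2+\|z\|^{2p},\qquad \mathcal C=[0,1]\times[-1,1]^2 .$$
*The only stationary points are the global minimizer $(1,0)$ and the strict saddle point $(0,0)$. With $\eta_k=k^{-\alpha}$ for $k\ge1$, Algorithm 1 converges to the saddle point with positive probability from every starting point.*

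Consequently, $q$ in Theorem 1 cannot be bounded in terms of $d$.

## 7 Appendix

Auxiliary notation is local to each subsection.

### 7.1 Tools from tame geometry

We freely use cell decomposition, the monotonicity theorem, uniform finiteness, definable choice and Hardt's triviality theorem [9]. In particular, two points in one component of a compact set from a definable family are joined in that set by an arc from a fixed definable family. Every subarc has length at most $K$ times its diameter.

We also use Whitney's extension theorem. Suppose that values and gradients are prescribed on a subset of $\mathbb R^m$, that the gradients are $B$-Lipschitz, and that the first-order Taylor remainders are at most $B\|x-y\|^2$. Then these data extend to a function on $\mathbb R^m$ with $KB$-Lipschitz gradient.

The following three facts hold uniformly in definable families.

**Fact 1** ([13, Corollary 2.2.2 and Remark 2.2.3]). For a definable $\psi:\mathbb R^j\to\mathbb R$ there is a closed definable set $Z$ of dimension less than $j$, off which $\|\nabla\psi\|\le K|\psi|/\operatorname{dist}(\cdot,Z)$.

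**Fact 2** ([16]). A definable set is a union of at most $K$ pieces such that any two points $x,y$ of a piece are joined within it by a piecewise $C^1$ curve of length at most $K\|x-y\|$.

**Fact 3** ([13, Theorem 1.3.5] and [22, Proposition 1.5]). Given finitely many closed definable sets $A_i\subset\mathbb R^k$, there is a definable stratification in some $\mathbb R^m\supset\mathbb R^k$ in which each $A_i$ is a union of strata, and which has the following property. If $j\ge1$ and $Y^{j-1}\subset W\subset Y^j$, every $B$-Lipschitz tangent field on $W$ extends to a $KB$-Lipschitz tangent field on $Y^j$.

Flows of locally Lipschitz tangent fields preserve strata, by uniqueness of solutions and induction on $j$.

The theorem in [13] is stated for a single closed set. To obtain Fact 3, add a singleton to the list of sets and list every set twice. Stratify $\bigcup_i A_i\times V_i$, where the $V_i$ are nonzero, mutually orthogonal subspaces whose dimensions differ pairwise by more than $k$. Tangent flows preserve local dimension, so they preserve each $A_i\times V_i$. They therefore preserve $A_i$, which is the intersection of its two copies. These flows act transitively on each stratum, so $A_i$ is a union of strata.

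### 7.2 Proof of Proposition 1

**Lemma 1.** *Consider a stratification from Fact 3. For every unit $V$ and $\delta>0$ there is a test function $\varphi$ with $(K/\delta)$-Lipschitz gradient such that $|\varphi(x)-V^\top x|\le K\delta$ and $\|\nabla\varphi\|\le K$. We may require $\nabla\varphi(w)=V$ under the conditions in Proposition 1(a).*

*If $\mathbb R^d$ and the graph of a $G$-Lipschitz function $\psi$ are unions of strata, then every $B$-Lipschitz tangent field $v$ satisfies $|v(x)^\top g|\le(1+G)B|\psi(x)|$ for $g\in\partial\psi(x)$.*

*Proof.* Let $P_x$ be the orthogonal projection onto the tangent space of the stratum at $x$. Extending the field that vanishes on $Y^{j-1}$ and equals a given unit tangent vector at $x$ shows that
$$\|P_x-P_y\|\le K\|x-y\|/d_{j-1}(x),\qquad x,y\in Y^j\setminus Y^{j-1}. \tag{2}$$

Suppose that a field $u$ is $B$-Lipschitz and tangent on $Y^{j-1}$. Then its normal part $(I-P_x)u(x)$ is $KB$-Lipschitz on $Y^j$. Indeed, subtracting a tangent extension of $u|_{Y^{j-1}}$ leaves the normal part unchanged and gives $\|u\|\le KBd_{j-1}$. Now use (2).

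Split the manifolds $Y^j\setminus Y^{j-1}$ by Fact 2, and list the pieces in order of increasing $j$. Starting from $\varphi(x)=V^\top x$, we make the gradient tangent on one piece at a time. Let $Q$ be the next piece and let $n$ be the normal part of $\nabla\varphi$. Prescribe a correction with

- value $0$ and gradient $-n$ on $Q$;
- value and gradient $0$ on the earlier pieces and on $\{\operatorname{dist}(\cdot,Q)\ge\delta\}$.

The field $n$ is bounded by $K$, is $(K/\delta)$-Lipschitz, and vanishes on the earlier pieces. So $\|n(x)\|\le K\|x-y\|/\delta$ whenever $x\in Q$ and $y$ is in the second set. For $x,y\in Q$, let $\gamma$ be the curve from Fact 2. Since $n(\gamma)\perp\gamma'$,
$$|n(x)^\top(y-x)|=\Big|\int(n(x)-n(\gamma))^\top\gamma'\Big|\le K\|x-y\|^2/\delta .$$
Whitney's theorem thus gives a correction with $(K/\delta)$-Lipschitz gradient. It vanishes outside the $\delta$-neighborhood of $Q$, so its gradient is at most $K$ and its values are at most $K\delta$. After at most $K$ corrections we obtain $\varphi$.

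If $d_{j-1}(w)\ge\delta$, the corrections on $Y^{j-1}$ do not change $\nabla\varphi(w)$. Inserting $\{w\}$ next in the list protects it from the later corrections.

For the last assertion, note that for almost every $x$ the vector $v(x,\psi(x))$ is orthogonal to $(\nabla\psi(x),-1)$. The vector $v(x,0)$ lies in $\mathbb R^d$ and differs from it by at most $B|\psi(x)|$. This gives the bound for almost every gradient. Limits and convex combinations give it for all $g\in\partial\psi(x)$. ∎

Part (a) of Proposition 1 is Lemma 1 applied to $\mathbb R^d$, $\mathcal C$ and the graph of $f-c$.

For (b), take a large parameter $\Lambda$ and add one coordinate. Apply Fact 3 to the sets $Y^j\times\mathbb R$, the hypersurface $\{(x,f(x)-t,\Lambda t)\}$ and the line $\{(a(t),0,\Lambda t)\}$. Let $E_\Lambda$ consist of $0$ and of the added coordinates of the new zero-dimensional strata, divided by $\Lambda$.

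For $t\notin E_\Lambda$, apply Lemma 1 at $(a(t),0,\Lambda t)$ with $\delta=\Lambda\operatorname{dist}(t,E_\Lambda)$. After scaling, we obtain a test function with gradient $(a_1,0,\Lambda)$ at that point. Its gradient is $B$-Lipschitz, with $B=K/\operatorname{dist}(t,E_\Lambda)$.

Let $\varphi$ be its restriction to $\mathbb R^m\times\{\Lambda t\}$. This is a test function for the original stratification. The hypersurface has normal $(\nabla f,-1,-1/\Lambda)$, so the argument at the end of Lemma 1 gives
$$|\nabla\varphi(x)^\top g-1|\le KB|f(x)-t|+B\|x-a(t)\|/\Lambda .$$
Let $\Lambda\to\infty$ along a sequence for which the elements of $E_\Lambda$ converge in $[-\infty,\infty]$, and let $E$ be the set of finite limits. The Arzelà–Ascoli theorem gives (b). ∎

### 7.3 Proof of Proposition 2

**Step 1: pathwise estimates.** Write $x_{k+1}=x_k-\eta_k(g_k+\xi_k)-\nu_k$ with $\nu_k\in N_{\mathcal C}(x_{k+1})$. Both $\|\nu_k\|$ and $\|x_{k+1}-x_k\|$ are at most $\eta_k\|g_k+\xi_k\|$. Suppose that $\nabla\varphi$ is $B$-Lipschitz and that $|\nabla\varphi^\top\nu|\le B\eta\|\nu\|$ for all normal vectors $\nu$. Then
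$$\varphi(x_{k+1})-\varphi(x_k)=-\eta_k\nabla\varphi(x_k)^\top(g_k+\xi_k)+O\big(B\eta^2(1+\|\xi_k\|^2)\big). \tag{3}$$

Let the *grid* consist of the multiples of $n^{-10}$ in $[-n^{10},n^{10}]$. Fix a class $\mathcal T$ of at most $n^K$ test functions, containing:

1. a function from Proposition 1(a) for each coordinate vector $V$ and all grid values of $c,\delta$;
2. a function from Proposition 1(b) for all admissible grid values of $c,t,a_0,a_1$;
3. the differences $\varphi-\varphi_1$, where $\varphi$ is of the second kind and $\varphi_1$ is a multiple of a function from Proposition 1(a) with $\nabla\varphi_1(w)=\nabla\varphi(w)$. Here $w$ ranges over a fixed $n^{-10}$-net of $Y^j\cap B(0,n^{10})$, for each $j$, and $\delta\le d_{j-1}(w)$ ranges over the grid.

The *duration* of an interval $[a,b]$ of indices is $T=\sum_{k=a}^{b-1}\eta_k$. Let $\mu\ge\eta$. Outside an event of probability $n^Ke^{-\mu/(K\eta)}$, we have $\eta\|\xi_k\|^2\le\mu$ for all $k<n$, and
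$$\Big|\sum_{k=a}^{b-1}\eta_k\nabla\varphi(x_k)^\top\xi_k\Big|\le\Big(\max_{a\le k<b}\|\nabla\varphi(x_k)\|+B\eta\Big)\sqrt{\mu T}$$
for all intervals and all $\varphi\in\mathcal T$. To see this, stop the martingale when $\|\nabla\varphi\|$ exceeds a threshold and apply the sub-Gaussian Azuma inequality. A union bound over $K/\eta$ thresholds spaced $B\eta$ apart suffices.

From now on we work outside this event. Each step then changes $f$ by at most $K\mu$. Suppose that $f$ oscillates by at most $H$ on $[a,b]$, where $\mu\le H\le K$. Summing (3) for functions of the first kind, with $c\approx f(x_a)$ and $\delta\approx\sqrt{HT}$, gives
$$\|x_b-x_a\|\le K\sqrt{HT}. \tag{4}$$
Summing (3) for any $\varphi\in\mathcal T$ and using (4) gives
$$\Big|\nabla\varphi(x_a)^\top(x_b-x_a)+\sum_{k=a}^{b-1}\eta_k\nabla\varphi(x_k)^\top g_k\Big|\le K\|\nabla\varphi(x_a)\|\sqrt{\mu T}+KBHT. \tag{5}$$

Call $[a,b]$ a *climb* if $f(x_a)\le f(x_k)\le f(x_b)$ throughout and its *height* $H=f(x_b)-f(x_a)$ is positive. Its *rate* is $H/T$. An interval on which $f$ rises by $H$ contains a climb of height at least $H$. Part (a) follows once we show that every climb has height at most $K\mu$.

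**Step 2: every climb contains a faster one.** We claim that there is $\theta>0$ such that each climb of height $H\ge\mu/\theta$ contains a climb of height at least $\theta H$ whose rate is at least $1+\theta$ times as large.

Suppose not, and take counterexamples with $\theta\to0$. Then $n\to\infty$, and rounding to the grid contributes only to the $o(1)$ terms below. On each counterexample $[a,b]$, put
$$\tau_k=\frac1T\sum_{i=a}^{k-1}\eta_i,\qquad t_k=\frac{f(x_k)-f(x_a)}H,\qquad u_k=\frac{x_k-x_a}{\sqrt{HT}} .$$
Neither $[a,k]$ nor $[k,b]$ contains a faster climb of the stated height, so $|t_k-\tau_k|\le\theta$. Hence $\tau_{k+1}-\tau_k\le K\theta$. By (4), $\|u_l-u_k\|\le K(|\tau_l-\tau_k|+\theta)$. Along a subsequence, the paths $\tau_k\mapsto u_k$ therefore converge uniformly to a $K$-Lipschitz path $u$.

Let $u$ have derivative $e$ at $\tau^*\in(0,1)$. Given $\varepsilon>0$, choose $w>0$ such that $u$ is within $\varepsilon w$ of its tangent line on $[\tau^*,\tau^*+w]$. In the original coordinates, this tangent line is a line $a(t)$ parametrized by the level, with velocity $a_1=\sqrt{T/H}\,e$.

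Round this line to the grid and apply Proposition 1(b). Some grid level $t$, with normalized value $\tau^\circ\in[\tau^*,\tau^*+w/2]$, has $B\le K/(wH)$. Let $[k,l]$ consist of the indices whose $\tau$ lies in $[\tau^\circ,\tau^\circ+\beta w]$, where $\beta$ is a small constant. Its duration is $(\beta w+o(1))T$, and $|f-t|\le2\beta wH$ on it. So (5) gives
$$\nabla\varphi(x_k)^\top(x_l-x_k)\le-(1-K\beta)\beta wT+o(T).$$

On the other hand,
$$\nabla\varphi(x_k)=\sqrt{T/H}\,\big(e+O(\varepsilon)\big),\qquad x_l-x_k=\sqrt{HT}\,\big(\beta we+O(\varepsilon w)\big).$$
Their inner product is at least $-K\varepsilon wT$. Choosing first $\beta$ and then $\varepsilon$ small gives a contradiction.

**Step 3: induction over the strata.** Suppose that a climb has height $h$, with $h/\mu$ larger than a sufficiently large constant. Use the stratification for the grid level $c$ nearest to its starting value, so that $|f-c|\le2h$ on the climb.

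For a subclimb of height $H$ and duration $T$, put $\ell=h\sqrt{T/H}$. Say that the subclimb has *rank $j$* if $\ell\le\varepsilon d_{j-1}$ at all of its iterates, where $\varepsilon$ is a small constant. The original climb has rank $0$. We show that a subclimb $I$ of rank $j\le d$ and height $H\ge h/K_j$ contains one of rank $j+1$ and height at least $h/K_{j+1}$, for suitable constants $K_j$. Rank $d+1$ is impossible because $d_d=0$, so this proves (a).

Apply Proposition 1(b) to the constant line at the rounded first point of $I$. Choose a grid level $t$ in the lower half of the range of $I$, with $B\le K/H$. For a small constant $\beta$, the interval $I$ contains a climb $I'$ with values in $[t,t+\beta H]$ and height at least $\beta H/2$. Let $T'$ be its duration. We claim that
$$\sqrt{HT'}\le Kd_j(x)\quad\text{for every iterate } x \text{ of } I'. \tag{6}$$

This is clear if $d_j(x)\ge\sqrt{HT}$. Otherwise, take a net point $w\in Y^j$ with $\|w-x\|\le d_j(x)+n^{-10}$. Since $\sqrt{HT}\le\ell$, the rank condition gives $d_{j-1}(w)\ge\ell/(2\varepsilon)$. By (4),
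$$\|\nabla\varphi(w)\|\le K\sqrt{T/H}=K\ell/h .$$
Take $\varphi_1$ as in the definition of $\mathcal T$, with $\delta\approx\ell/(4\varepsilon)$. Its gradient is $(K\varepsilon/h)$-Lipschitz, and $|\nabla\varphi_1^\top g|\le K\varepsilon$ on $I$.

Thus $\tilde\varphi=\varphi-\varphi_1$ has a $(K/H)$-Lipschitz gradient that vanishes at $w$, and $\nabla\tilde\varphi^\top g\ge1-K\beta-K\varepsilon$ on $I'$. Applying (4) and (5) on $I'$ gives
$$(1-K\beta-K\varepsilon)T'\le\frac KH\Big(\|w-x\|+\sqrt{\beta HT'}\Big)\sqrt{\beta HT'}+K\beta T' .$$
For small $\beta$ and $\varepsilon$ this yields $\sqrt{HT'}\le K\|w-x\|$. Since $\sqrt{HT'}\ge\eta\gg n^{-10}$, claim (6) follows.

By (6), the value of $\ell$ for $I'$ is at most $KK_jd_j$ along $I'$. A bounded number of applications of Step 2 reduces it below $\varepsilon d_j$, and loses only a constant factor in height. This completes the induction.

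**Step 4: proof of (b).** Take $n=\lfloor\eta^{-4}\rfloor$ and $\mu=K\eta\lambda$, so that the bad event in Step 1 has probability at most $1/2$. Let $E$ come from Proposition 1(b) with $c=0$ and $a\equiv0$.

Suppose that $\Delta=\operatorname{dist}(f(x_a),E)$ exceeds a large multiple of $\mu$, and let $t$ be the grid level nearest to $f(x_a)$. The corresponding test function has $\|\nabla\varphi\|\le K/\Delta$ on $\mathcal C$. On any interval starting at $a$ on which $|f-t|\le\beta\Delta$, estimates (4) and (5) give $T\le K\Delta^{-1}\sqrt{\Delta T}$. Hence $T\le K/\Delta$.

So $f$ leaves this band within $K/\eta^2$ steps. By Step 3 it leaves downward, and it then has decreased by at least $\eta$. This can happen at most $K/\eta$ times in succession, which proves (b). ∎

### 7.4 Proof of Proposition 3

The proof is an induction in which both the ball and the function are allowed to move. We first need a way to measure their speed.

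**Gauges.** A *gauge* on a definable set is a definable function $\varepsilon(q,v)\in[0,\infty]$ of a point $q$ and a vector $v$ that is a seminorm in $v$. We omit $q$ from the notation. A gauge is

- *summable* if $\int\varepsilon(\dot q(t))\,dt\le K$ along the arcs of any definable family;
- *logarithmic* if, along such arcs, $\varepsilon(\dot q(t))\le K/\operatorname{dist}(t,E)$ for a definable family of finite sets $E$.

Summable gauges are logarithmic, by the monotonicity theorem. Both properties are preserved by sums and by pullback under a definable map. We set the pullback to $\infty$ on vectors that are not tangent to the cells of a $C^2$ cell decomposition for the map. With this convention, $\|d\psi\|$ is summable for bounded definable $\psi$. By Fact 1, $|d\log\psi|$ is logarithmic for positive definable $\psi$.

We use three observations.

**(G1)** Let $\varepsilon$ be a logarithmic gauge on pairs $(p,u)$, where $u$ ranges over an open set $U_p\subset\mathbb R^j$. Then
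$$\varepsilon(0,\dot u)\le K\|\dot u\|/\operatorname{dist}(u,Z_p)$$
for a closed definable set $Z_p\supset\partial U_p$ of dimension less than $j$.

Indeed, each $\varepsilon(0,e_i)$ is finite off a set of lower dimension. By Fact 1 we can choose $Z_p$ so that it varies by a bounded factor on $B(u,\operatorname{dist}(u,Z_p)/2)$. The logarithmic property gives the required bound at some point of the diameter of this ball parallel to $e_i$.

**(G2)** Let $\varepsilon$ be summable and $N$ logarithmic on pairs $(q,r)$ with $0<r<\bar r(q)$. There are finitely many positive definable functions $M_i(q)$, called *walls*, and a rational $\theta\in(0,1]$ with the following property. For each fixed $\gamma>0$, if $|\log(r/M_i)|\ge\gamma$ for all $i$, then
$$N(r\partial_r)\le K,\qquad \varepsilon(r\partial_r)\le K\max_i[r:M_i]^\theta .$$

To see this, take as walls the exceptional points for $N$ and the finite positive endpoints of the intervals on which $\varepsilon(r\partial_r)$ is monotone. Add the wall $1$. Summability gives $\varepsilon(r\partial_r)\le K/\log(1/t)$ whenever all $[r:M_i]\le t<1$. The supremum of $\varepsilon(r\partial_r)$ under this condition is thus a definable function of $t$ that tends to $0$. By polynomial boundedness, it is $O(t^\theta)$.

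**(G3)** To estimate $\sup_u\varepsilon(v,0)$ along an arc $q(t)$, choose definably a point $u(t)$ that attains half of the supremum, and use
$$\varepsilon(\dot q,0)\le\varepsilon(\dot q,\dot u)+\varepsilon(0,\dot u).$$
For example, suppose that $u$ is bounded and $\varepsilon(0,\dot u)\le K\|\dot u\|$. Then the supremum is summable, or logarithmic, whenever $\varepsilon$ is. The same estimate, applied to points exceeding an arbitrary threshold, shows that the supremum cannot be infinite on an interval.

Now let $F_p:\mathbb R^d\to[-1,1]^k$ be a definable family of Lipschitz maps, whose Lipschitz constants need not be uniform. Fix a $C^1$ cell decomposition for $F$, cylindrical over $p$. If $\dot p$ is tangent to the cell containing $p$, then $\partial_{\dot p}F$ is defined almost everywhere. Our gauges are infinite for all other $\dot p$.

To a ball $B(x,s)$ and a velocity $v=(\dot p,\dot x,\dot s)$ we associate
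$$Q_v(y)=\dot x^\top(y-x)+\frac{\dot s}{2s}\|y-x\|^2 .$$
The gradient of $Q_v$ is the velocity field of the moving ball.

**Lemma 2.** *There are a summable gauge $\varepsilon$ and a logarithmic gauge $N$ on the triples $(p,x,s)$ with the following property. Whenever both are finite at $v$, some function $\varphi$ on $B(x,s)$ with $N(v)$-Lipschitz gradient satisfies*
$$|\varphi-Q_v|\le\varepsilon(v)s^2,\qquad \|\partial_{\dot p}F+DF\,\nabla\varphi\|\le\varepsilon(v)\quad\text{a.e.} \tag{7}$$

*Proof.* We call such a $\varphi$ a *solution*, and the second quantity in (7) its *defect*. Say that a definable family $Z_p$ is *sufficient* if, for some $c_0>0$, the lemma holds for the balls with $s\le c_0\operatorname{dist}(x,Z_p)$. We must show that the empty family is sufficient.

Applying (G1) to $\|dF\|$ gives sets $Z_p$ of dimension less than $d$. For $s\le\operatorname{dist}(x,Z_p)/2$, take $\varphi=Q_v$. Its defect is at most $\sup_{\|u\|\le1}\|\partial_v(F_p(x+su))\|$, which is summable by (G3). So this family is sufficient.

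Up to a set of lower dimension, a $j$-dimensional definable set is a finite union of graphs with bounded slope over open subsets of coordinate $j$-planes. It is therefore enough to prove the following.

*If $Z^0\cup S$ is sufficient and $S$ is such a graph, then $Z^0\cup Z'$ is sufficient for some $Z'$ of dimension less than $j$.*

We may assume that $S$ misses the closure of $Z^0$. Let $\Xi_p:U_p\to S_p$ be the graph parametrization.

**Step 1: small balls around $S$.** Consider the *inner balls*
$$B\big(\Xi_p(u)+re,\;c_1r\big),\qquad 0<r<\bar r(p,u).$$
Here $e$ ranges over a finite net of the unit vectors orthogonal to the coordinate plane, with mesh much smaller than $c_1$. The bound $\bar r$ is a small multiple of $\min\{\operatorname{dist}(u,\partial U_p),\operatorname{dist}(\Xi_p(u),Z^0_p)\}$.

For small $c_1$, the hypothesis applies to the inner balls. Pull back its gauges to $(p,u,r)$, sum over $e$, and again call the results $\varepsilon$ and $N$. Let $M_1,M_2,\dots$ be the walls from (G2). Fix $\gamma$ much smaller than $c_1$ divided by the number of walls.

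Consider the supremum of $(\varepsilon+N)(\dot p,\dot u,0)$ over the radii $r$ at logarithmic distance at least $\gamma$ from the walls. By (G2) and (G3), it is a logarithmic gauge on $(p,u)$. Add $\|d(D\Xi)\|$ and all the $|d\log M_i|$ to it, and apply (G1) to obtain a set $Z''_p$. Let $Z'_p$ be the union of $\Xi_p(Z''_p\cap U_p)$ and the frontier of $S_p$. Lifting segments to the graph shows that
$$\operatorname{dist}(\Xi_p(u),Z'_p)\le K\operatorname{dist}(u,Z''_p).$$

**Step 2: normalization.** Let $s\le c_2\operatorname{dist}(x,Z^0\cup Z')$, with $c_2$ very small. If the hypothesis does not already cover this ball, choose definably $x'\in S$ with $\|x-x'\|\le s/c_0$. It suffices to treat the ball $B(x',(1+1/c_0)s)$. Indeed, up to a constant, the two quadratics $Q$ differ on $B(x,s)$ by at most $s^2\|d((x-x')/s)\|$, and this gauge is summable.

So assume that $x=\Xi_p(u_0)$, and put $q=(p,u_0,s)$. For each $q$, use the coordinates in which $B(x,s)$ is the unit ball. In these coordinates $S$ has a parametrization $\Xi_q(u)$ with $\Xi_q(0)=0$ and bounded first and second derivatives. Only bounded values of the rescaled variables $u$ and $r$ will occur.

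Let $M_i(q)$ be the rescaled walls at the center, and add the wall $M_0=1$. Call $r$ *regular* if its logarithmic distance from each of them is at least $2\gamma$. Let $i(r)$ be the index of the nearest wall, in the logarithmic sense. For small $c_2$, the true walls vary by a factor less than $e^\gamma$ over the ball. Hence, for regular $r$,
$$(\varepsilon+N)(\partial_{u_l})\le K,\qquad N(r\partial_r)\le K,\qquad \varepsilon(r\partial_r)\le K[r:M_{i(r)}]^\theta . \tag{8}$$

For a velocity $v$ of $q$, put $a_i=\partial_v\log M_i$, so that $a_0=0$. We let each inner ball expand at the rate of its nearest wall, and define
$$
\begin{aligned}
\bar\varepsilon(v)&=\sup_{u,\ r\text{ regular}}\varepsilon\big(v+a_{i(r)}r\partial_r\big)+\sup_u\|\partial_vD\Xi_q\|+\sum_{i,l}[M_i:M_l]^{\theta/2}|a_i-a_l|,\\
\bar N(v)&=\sup_{u,\ r\text{ regular}}N\big(v+a_{i(r)}r\partial_r\big)+\bar\varepsilon(v)+\sum_i|a_i|+|\dot s/s| .
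\end{aligned}
$$

The gauge $\bar\varepsilon$ is summable. For its first term, (G3) and (8) give the bound
$$\varepsilon(\dot q,\dot u,\dot r)+K\|\dot u\|+K[r:M_i]^\theta\Big|\frac{d}{dt}\log\frac r{M_i}\Big| .$$
The last summand is a multiple of the speed of the bounded definable function $[r:M_i]^\theta$, so all three summands have bounded integrals. The second term of $\bar\varepsilon$ is covered by (G3). The third again consists of speeds of bounded definable functions. The same argument, with Fact 1 for the last summand, shows that $\bar N$ is logarithmic.

It remains to construct a solution for $K\bar\varepsilon$ and $K\bar N$. Fix $q$ and $v$. Since (7) is invariant under rescaling, we may assume that $x=0$ and $s=1$ at this $q$.

**Step 3: a common model.** We interpolate between the rates $a_l$. Let the weights $w_l(r)$ be proportional to $(r/M_l+M_l/r)^{-1}$ and sum to one. Put
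$$a(r)=\sum_lw_l(r)a_l,\qquad \Phi(r)=\int_0^rt\,a(t)\,dt,\qquad \Delta(r)=\sum_lw_l(r)\,|a_l-a_{i(r)}| .$$
Write $m_l=[r:M_l]$ and $i=i(r)$. We have $w_l\le Km_l/m_i$, $|rw_l'|\le2w_l$ and $m_lm_{l'}\le[M_l:M_{l'}]$. It follows that
$$m_i^\theta w_l\le Km_l^\theta\le K[M_i:M_l]^{\theta/2},\qquad rw_l\le K\min(m_0,m_l)\le K[M_0:M_l]^{1/2}.$$
Since $w_i\ge1/K$ and $r\le Km_i$, we conclude that
$$(m_i^\theta+r)\Delta(r)+r|a_i|+r|a(r)|\le K\bar\varepsilon . \tag{9}$$

For $b=\Xi_q(u)$, let $P_b^\perp$ be the projection onto the normal space of $S$ at $b$. Put $n_b=P_b^\perp\partial_v\Xi_q(u)$, and define the model
$$W_b(y)=Q_v(y)+n_b^\top(y-b)+\Phi\big(\|P_b^\perp(y-b)\|\big).$$
The field $n_b$ has size and Lipschitz constant at most $K\bar\varepsilon$, and $S$ has bounded curvature. Together with (9), this gives
$$|W_b-Q_v|\le K\bar\varepsilon,\qquad |W_b(y)-W_{b'}(y)|\le K\bar\varepsilon r^2\quad\text{if } \|y-b\|,\|y-b'\|\le Kr. \tag{10}$$

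**Step 4: solutions close to the model.** Fix an inner ball with base point $b$ and regular $r$. On it, $\|P_b^\perp(y-b)\|$ is comparable to $r$. Let $V_1,\dots,V_j$ be an orthonormal basis of the tangent space at $b$. After adding constants, the hypothesis and (8) give three kinds of solutions on this ball.

- For the velocity $v+a_ir\partial_r$, there is a solution with defect at most $\bar\varepsilon$ and
$$\varphi_0=Q_v+(\partial_v\Xi_q)^\top(y-b)+\tfrac{a_i}2\|y-b\|^2+O(\bar\varepsilon r^2).$$
- For the velocity that moves $b$ in the direction $V_l$, there is a solution $\tau_l=V_l^\top(y-b)+O(r^2)$ with defect at most $K$.
- For the velocity $r\partial_r$, there is a solution $\varrho=\frac12\|y-b\|^2+O(m_i^\theta r^2)$ with defect at most $Km_i^\theta$.

The last two kinds have $\dot p=0$ and $K$-Lipschitz gradients. Thus
$$R:=\varrho-\tfrac12\sum_l\tau_l^2=\tfrac12\|P_b^\perp(y-b)\|^2+O\big((m_i^\theta+r)r^2\big),$$
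with $\|DF\,\nabla R\|\le K(m_i^\theta+r)$ and $\|\nabla R\|\le Kr$.

Define $\Psi(t^2/2)=\Phi(t)-a_it^2/2$ for $t$ comparable to $r$. Then $|\Psi'|+r^2|\Psi''|\le K\Delta(r)$, and we extend $\Psi$ to $\mathbb R$ with the same bound. Put
$$\varphi_{\rm loc}=\varphi_0-\sum_l(V_l^\top\partial_v\Xi_q)\,\tau_l-\frac{a_i}2\sum_l\tau_l^2+\Psi(R).$$
By the chain rule and (9), this function has defect at most $K\bar\varepsilon$ and a $K\bar N$-Lipschitz gradient. It satisfies $|\varphi_{\rm loc}-W_b|\le K\bar\varepsilon r^2$.

**Step 5: gluing.** The radius of an inner ball is comparable to its distance from $S$. By the choice of the net and of $\gamma$, we can select inner balls with regular $r$ and bounded overlap that still cover $B(0,1)\setminus S$ after being shrunk by a factor of four.

We need bump functions with controlled defect. Apply Lemma 1 to $\mathbb R^d$ and the graphs of the components of $F/(1+\operatorname{Lip}F)$, with $\delta$ a small multiple of $c_1r$. Composing a standard bump with the resulting approximate coordinates gives a function that equals $1$ on the quarter-size ball and is supported in the half-size ball. Normalizing these functions gives a partition of unity with
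$$\|\nabla\chi_\alpha\|\le K/r,\qquad \|\nabla^2\chi_\alpha\|+\|DF\,\nabla\chi_\alpha\|\le K/r^2\quad\text{a.e.}$$

Put $\varphi=\sum\chi_\alpha\varphi_\alpha$, where the $\varphi_\alpha$ are the solutions from Step 4. On overlaps, (10) gives $|\varphi_\alpha-\varphi_{\alpha'}|\le K\bar\varepsilon r^2$. By interpolation, their gradients differ by at most $K\bar Nr$. Hence $\varphi$ has defect at most $K\bar\varepsilon$, Hessian at most $K\bar N$, and $|\varphi-Q_v|\le K\bar\varepsilon$.

As $y$ approaches a point $b\in S$, the value of $\varphi$ tends to $Q_v(b)$ and its gradient tends to $\nabla Q_v(b)+n_b$. So $\varphi$ extends across $S$ with a $K\bar N$-Lipschitz gradient. ∎

To deduce Proposition 3, let $F$ consist of $(f-c)/H$ and $\operatorname{dist}(\cdot,\mathcal C)/\eta$, both truncated to $[-1,1]$. Apply Lemma 2 and (G2) to the ball $B(a,s)$ and the velocity $s\partial_s$, for which $Q_v=\frac12\|y-a\|^2$.

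The bound for almost every gradient of $f$ extends to $\partial f$ by limits and convex combinations. A unit normal $\nu$ at $x\in\mathcal C$ is the gradient of $\operatorname{dist}(\cdot,\mathcal C)$ at $x+t\nu$ for all $t>0$, and this gradient is continuous off $\mathcal C$. Letting $t\to0$ gives the last bound. ∎

### 7.5 Proof of Proposition 4

We first estimate the cost of steering a few functions across one scale.

**Lemma 3.** *For every $L$ there is $K_L$ with the following property. Let $U\subset\mathcal C$ be closed, let $D\ge1$, and let $\max(\eta\lambda,K_L\eta D)\le s\le L$. Let $\Theta$ be a vector-valued map on the $s$-neighborhood of $U$, with $(L/s^2)$-Lipschitz Jacobian $J$. Suppose that $\|J\nu\|\le L\eta\|\nu\|/s^2$ for all normal vectors $\nu$ of $\mathcal C$. On $U$, suppose that $J$ has full row rank, that its singular values lie in $[1/(Ls),L/s]$, and that*
$$\|Jg\|\le D\eta/s^2\qquad\text{for } g\in\partial f .$$
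*Let $x_0\in U$ and $\|e\|\le L$. With probability at least $\exp(-K_LD)$, within $K_L\eta^{-2}$ steps either the iterates leave $U$, or $\Theta$ comes within $10^{-3}$ of $\Theta(x_0)+e$. On this event, up to and including that time, $\Theta$ stays within $10^{-3}$ of the segment from $\Theta(x_0)$ to $\Theta(x_0)+e$, and all steps have length at most $\eta\lambda^{2/3}$.*

*Proof.* For a small constant $\beta$, take $n=\lceil\beta^2s^2/(\eta^2D)\rceil$ steps. Their duration $T$ is comparable to $\beta^2s^2/(\eta D)$. Put $b_k=J(x_k)^+e/T$ until the iterates leave $U$, and $b_k=0$ afterwards. For large $K_L$ we have $\|b_k\|\le1$.

Let $\mathbb Q$ be the law obtained by shifting the conditional mean of $\sigma\omega_k$ to $-b_k$. Under $\mathbb Q$, the vectors $\xi_k+b_k$ are martingale differences, and the bound on the steps holds with probability tending to one. By (3) and Doob's inequality, until the exit time or the first long step, the deviation of $\Theta(x_k)$ from $\Theta(x_0)+e\sum_{i<k}\eta_i/T$ has expected maximum at most
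$$K\big(D\eta T/s^2+\sqrt{\eta T}/s\big)\le K\beta .$$
So the required event has $\mathbb Q$-probability at least $1/2$.

Finally, $\sum\|b_k\|^2\le KD/\beta^2$. The likelihood ratio therefore has second moment at most $\exp(KD/\beta^2)$. The Cauchy–Schwarz inequality completes the proof. ∎

Use the stratification of Proposition 1 for the level $c$. Below, $K$ does not depend on $A$, whereas $K_A$ may.

Write $x\rightsquigarrow y$ if the following holds from any time at which the iterate is within $\eta$ of $x$: with probability at least $\eta^{K_A}$, and within $K_A\eta^{-3}$ steps, some iterate comes within $\eta$ of $y$ or has value at most $c-h$. A bounded number of such moves can be composed.

For a small constant $\varepsilon$ and all large $A$, we prove the following by downward induction on $j=d+1,\dots,0$.

> $(\mathrm M_j)$ If $x$ and $y$ lie in a connected subset of $\mathcal C_{c+h}$ of diameter $r\le\varepsilon d_{j-1}(x)+h$, then $x\rightsquigarrow y$.

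The proposition is $(\mathrm M_0)$.

**Step 1: small sets.** Suppose that $r\le2h$, and place points at spacing at most $\eta$ on the segment $[x,y]$. By Assumption 2 and nonexpansiveness of the projection, one step leads from within $\eta$ of one point to within $\eta$ of the next with probability at least $1/K$. There are at most $3A\lambda$ points, so $x\rightsquigarrow y$. This proves $(\mathrm M_{d+1})$.

Now assume $(\mathrm M_{j+1})$, and let $2h<r\le2\varepsilon d_{j-1}(x)$. Call a path in $\mathcal C_{c+10h}$ *short* if
$$\int\frac{ds}{d_j+h}\le K_A .$$
A short path splits into boundedly many pieces to which $(\mathrm M_{j+1})$ applies with $10A$ in place of $A$. So its endpoints are related by $\rightsquigarrow$.

If $d_j(x)>2r$, a definable arc from $x$ to $y$ in $\mathcal C_{c+h}\cap\bar B(x,r)$ is short. We may therefore fix $w\in Y^j$ within $2r$ of $x$.

**Step 2: slices.** Let $P$ be the projection onto the tangent space at $w$, with orthonormal basis $V_1,\dots,V_j$. Proposition 1(a), with $\delta=d_{j-1}(x)/2$, gives test functions $\tau=(\tau_1,\dots,\tau_j)$ with $\nabla\tau_i(w)=V_i$. If $j=0$, then $P=0$ and $\tau$ is empty.

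Everything below takes place in a ball $\mathbb B$ around $x$, whose radius is a large multiple of $r$ fixed before $\varepsilon$. On $\mathbb B$ we have $\nabla\tau_i=V_i+O(\varepsilon)$.

For a point $y'$, consider the slice $S(y')=\{z:P(z-y')=0\}$ and the tangent flow
$$\dot z=-\sum_iV_i^\top(z-y')\,\nabla\tau_i(z).$$
Along it, $\|P(z-y')\|$ decays exponentially. So the flow converges to a continuous retraction $\Pi$ onto $S(y')$, along paths of length at most $2\|P(z-y')\|$. It preserves $\mathcal C$ and $Y^j$. By Proposition 1(a) and Gronwall's inequality, it preserves the sign of $f-c$ and at most doubles its size.

On $Y^j\cap\mathbb B$, the tangent spaces are spanned by the $\nabla\tau_i$ and are transverse to the slice. Hence $\Sigma(y')=S(y')\cap Y^j\cap\mathbb B$ is discrete, and so has at most $K$ points. Retracting the point of $Y^j$ nearest to $z$ gives
$$\operatorname{dist}(z,\Sigma(y'))\le3d_j(z)+2\|P(z-y')\| . \tag{11}$$

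**Step 3: reaching the slice through $y$.** We steer the iterates to a point $x'$ with
$$\|P(x'-y)\|\le d_j(x')/10+h . \tag{12}$$
Suppose that (12) fails at the current point $z_0$, and put $s=\|P(z_0-y)\|$. Apply Lemma 3 with $\Theta=\tau/s$, with $e_i=-V_i^\top(z_0-y)/s$, and with
$$U=\{z\in\mathcal C:\ c-h\le f(z)\le c+2h,\ \ d_j(z)\le30s,\ \ \|z-z_0\|\le K_1s\}.$$
We may take $D=1+K(h/\eta)(s/\delta)$. Since $s\ge h$, the lemma applies when $\varepsilon$ is small and $A$ is large.

On the event in the lemma, $\|P(z-z_0)\|\le2s$ along the path. By (11), the polygonal path lies in at most $K$ balls of radius $100s$. For a large constant $K_1$, it therefore cannot violate the last condition in $U$. If it violates the second, then (12) holds. If it does not leave $U$, then $\|P(z-y)\|$ is at least halved.

Repeat this until (12) holds or the iterates leave the band of levels. There are at most $K\lambda$ rounds, the total displacement is at most $Kr$, and $\sum D\le K\lambda+K\varepsilon h/\eta$. So all the events occur with probability at least
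$$\eta^{K+K\varepsilon A}. \tag{13}$$
By Proposition 2(a), a rise of $h/2$ during these steps has probability at most $\eta^{A/K-K}$. For small $\varepsilon$ and large $A$, this is less than half of (13).

Thus, with probability at least $\eta^{K_A}$, the iterates either fall below $c-h$ or reach $x'$ along a polygonal path in $\mathcal C_{c+2h}$. In the second case, let $\Pi$ be the retraction onto $S=S(y)$. By (12), the flow line from $x'$ to $\Pi(x')$ is short, so $x'\rightsquigarrow\Pi(x')$.

Retracting the polygonal path together with the original connected set joins $\Pi(x')$ to $y$ in $S\cap\mathcal C_{c+4h}\cap\bar B(x,Kr)$. Let $\Gamma$ be a definable arc joining them in this set.

**Step 4: following $\Gamma$.** Let $\Sigma$ be the orthogonal projection of $\Sigma(y)$ onto $S\cap\mathbb R^d$. By (11), $d_j\ge\operatorname{dist}(\cdot,\Sigma)/3$ on the part of $S\cap\mathbb R^d$ that we use.

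Cut $\Gamma$ into at most $K$ arcs, on each of which the nearest point $a\in\Sigma$ is fixed and the radius $\|z-a\|$ is monotone. For this $a$, declare the following radii *exceptional*:

- the number $h$;
- the distances from $a$ to the other points of $\Sigma$;
- the radii from Proposition 3, with $H=6h$;
- the radii that delimit a Hardt trivialization of $z\mapsto\|z-a\|$ on $S\cap\mathcal C_{c+10h}$.

There are at most $K$ of them. Fix a large constant $\Lambda$. The subarcs whose radii are below $\Lambda h$, or within a factor $\Lambda$ of an exceptional radius, are short.

It remains to follow a subarc whose radii are at least $\Lambda h$ and differ by a factor of at least $\Lambda$ from every exceptional radius. Divide its range into at most $K\lambda$ dyadic stages. To pass from radius $s$ to the next radius $s'\in[s/2,2s]$, take $\varphi$ from Proposition 3 on $B(a,8s)$. Apply Lemma 3 to
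$$\Theta=\Big(\frac{\tau-\tau(a)}s,\ \frac\varphi{s^2}\Big),\qquad\text{with target }\Big(0,\ \frac{s'^2}{2s^2}\Big),$$
on the set
$$U=\{z\in\mathcal C:\ c-h\le f(z)\le c+5h,\ \ s/4\le\|z-a\|\le4s,\ \ \|P(z-a)\|\le s/8\}.$$

By interpolation, $\nabla\varphi=z-a+O(\Lambda^{-\theta/2}s)$, so the Jacobian is well conditioned on $U$. Each stage starts near radius $s$ with $\|P(z-a)\|\le s/100$, and it ends in the same position relative to $s'$. Since $\Theta$ stays near its segment, the iterates can leave $U$ only by leaving the band of levels.

Here we may take $D=1+K(h/\eta)(\kappa^\theta+s/\delta)$, with $\kappa$ as in Proposition 3. Both error terms decay geometrically, so
$$\sum D\le K\lambda+K(\Lambda^{-\theta}+\varepsilon)\,h/\eta .$$
Choose $\Lambda$ large, $\varepsilon$ small, and then $A$ large. The comparison with Proposition 2(a) made in Step 3 applies again. With probability at least $\eta^{K_A}$, the iterates either fall below $c-h$ or complete all stages along a polygonal path in $\mathcal C_{c+5h}$.

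In the second case, let $x''$ be the last iterate. Let $y''$ be the end of the subarc, and let $s''$ be its radius. The retracted path and the subarc join $\Pi(x'')$ to $y''$ in $S\cap\mathcal C_{c+10h}$, over an interval containing no exceptional radius. By triviality, these two points are also joined in
$$S\cap\mathcal C_{c+10h}\cap\{s''/2\le\|z-a\|\le2s''\}.$$
On this set $d_j\ge s''/K$, so a definable arc joining them is short. The flow line from $x''$ to $\Pi(x'')$ is short as well. Hence $x''\rightsquigarrow y''$.

There are at most $K$ subarcs, so $\Pi(x')\rightsquigarrow y$. This proves $(\mathrm M_j)$. ∎

### 7.6 Proofs of Theorems 1 and 2

Add the local minimum values of (1) to the set $E$ of Proposition 2(b). Let $h=A\eta\lambda$, where $A$ is large enough for Proposition 4 and is more than twice the constant in Proposition 2(b).

From any point, with probability at least $1/2$, the iterates reach a point whose value is within $h/2$ of some $c\in E$. Let $y$ minimize $f$ on the component of $\mathcal C_{c+h}$ containing that point. Then $y$ is a local minimizer, so $f(y)\in E$. For small $\eta$, this gives $f(y)\le c$.

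If $f(y)=c$, the component contains a minimal component with value $c$. Call this a *success*.

Otherwise $f(y)$ is below $c$ by a fixed amount. By Proposition 4, the iterates reach $\mathcal C_{c-h}$ with probability at least $\eta^K$. Proposition 2(b) then brings them near a strictly smaller element of $E$.

After at most $|E|$ repetitions, a success therefore occurs with probability at least $\eta^{K_0}$, for a constant $K_0$. This takes at most $\eta^{-5}$ steps and holds regardless of the past. Put $q=K_0+7$. The probability of no success in the first $\eta^{-q}$ steps is at most $e^{-1/\eta}\le1/(2n)$.

By Proposition 2(a) and the Gaussian tail bound, with probability at least $1-1/(2n)$ every rise of $f$ and every step length is at most $K\eta\log n$. After a success, the polygonal path then stays in $\mathcal C_{c+K\eta\log n}$, and hence in one component of that set. This proves Theorem 1.

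For Theorem 2, apply Theorem 1 to the steps from $2^i$ to $2^{i+2}$, with $\eta=\eta_{2^{i+2}}$ and $n=3\cdot2^i$. Since $\alpha<1/q$, these step sizes lie in $[\eta,2\eta]$, and $\eta^{-q}\le2^i$ for large $i$. The failure probabilities are summable.

By the Borel–Cantelli lemma, for all large $i$ the iterates with $2^{i+1}\le k\le2^{i+2}$ satisfy the conclusion of Theorem 1 for some minimal component $Z_i$. Their distance from $Z_i$ tends to zero. Consecutive blocks share an iterate, and distinct minimal components are a positive distance apart. So $Z_i$ is eventually constant. Finally, $f\ge c$ on $\mathcal C$ near that component, which gives the two-sided bound on the values. ∎

### 7.7 Proof of Theorem 3

If $z\ne0$, then $(0,-z)$ is a feasible descent direction. On $z=0$ we have $f=-y^2$. This proves the claim about stationary points.

Put $\beta=\min(\alpha,1-\alpha)/10$, $m=\lceil3/\beta\rceil$ and $p=m+1$. Take $\sigma=1$. Let $\zeta_k$ be a vector of length $L$ in the $z$-plane, orthogonal to $z_k$, with an independent fair sign. The constant $L$ is chosen below.

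Fix a large $k_0$. With positive probability,
$$y_{k_0}=0,\qquad \|z_{k_0}\|^2\in\big[\tfrac18,\tfrac14\big]k_0^{-\beta/p},\qquad \|\omega_k\|\le k^\beta\ \text{ for all } k\ge k_0 .$$
Condition on this event. The $\omega_k$ with $k\ge k_0$ remain independent, symmetric and uniformly sub-Gaussian.

Let $R_k=\|z_k\|^2-4y_k^2$, and let $\tau$ be the first $k\ge k_0$ at which one of the following fails:
$$y_k\le k^{-2\beta},\qquad \|z_k\|^2\le k^{-\beta/p},\qquad R_k\ge k^{-\beta}. \tag{14}$$
It suffices to show that $\mathbb P(\tau<\infty)<1$. Before $\tau$ we have $y_k\le\|z_k\|^2/4$ and $R_k\ge\|z_k\|^2/2$. The steps have length $O(k^{\beta-\alpha})$, and the projection only replaces a negative $y$ by zero.

Let $u_k\le t_k$ be either of the first two inequalities in (14). While $u_k\ge t_k/2$, the increment of $u_k-t_k$ is at most $-\eta_kk^{-\beta}/K$ plus $\eta_k$ times a centered sub-Gaussian variable. Consider an excursion above $t_k/2$ that starts at time $i$, so that $u_i\le3t_i/4$. For a large constant $K'$, the process $\exp\big(i^{\alpha-\beta}(u_k-t_k)/K'\big)$ is a supermartingale during the excursion. The excursion therefore reaches $t_k$ with probability at most $\exp(-i^{\alpha-3\beta}/(4K'))$. The sum over $i\ge k_0$ tends to zero as $k_0\to\infty$.

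For the third inequality, let $\Delta_k$ be the increment of $R_k$ before projection. Projection can only increase $R$. Since $\zeta_k\perp z_k$, for $k<\tau$ we have
$$
\begin{aligned}
\mathbb E_k\Delta_k&\ge-4\eta_ky_k\|z_k\|^2-4p\eta_k\|z_k\|^{2p}+8\eta_ky_k(\|z_k\|^2-2y_k)+(L^2-8)\eta_k^2\\
&\ge-4p\eta_k\|z_k\|^{2p}+(L^2-8)\eta_k^2,\\
\mathbb E_k\Delta_k^2&\le K_0\eta_k^2R_k .
\end{aligned}
$$
Here $\mathbb E_k$ is conditional on the past, and $K_0$ is an absolute constant once $k_0$ is large.

Choose $L^2=8+(m+1)K_0$. Since $\Delta_k/R_k=o(1)$, Taylor's formula gives
$$\mathbb E_kR_{k+1}^{-m}\le R_k^{-m}-mR_k^{-m-1}\mathbb E_k\Delta_k+m(m+1)R_k^{-m-2}\mathbb E_k\Delta_k^2\le R_k^{-m}+K\eta_k .$$
Hence $\mathbb E R_{k\wedge\tau}^{-m}\le Kk$. By Markov's inequality, the probability that $\tau=k$ and the third inequality fails is at most $Kk^{1-\beta m}\le Kk^{-2}$. The sum over $k\ge k_0$ also tends to zero. So (14) holds forever with positive probability, and on that event $(y_k,z_k)\to(0,0)$. ∎

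## References

[1] A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.*, 2022.

[2] A. Anandkumar and R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. *COLT*, 2016.

[3] *Polynomial-time handovers from strict and degenerate saddles to local Polyak–Łojasiewicz basins in deep learning.* arXiv:2612.31290, 2026.

[4] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*, 2024.

[5] P. Bianchi, W. Hachem and S. Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Math. Oper. Res.*, 2024.

[6] E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

[7] D. Davis, D. Drusvyatskiy and L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.

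[8] D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.

[9] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.

[10] D. Drusvyatskiy and M. Larsson. Approximating functions on stratified sets. *Trans. Amer. Math. Soc.*, 2015.

[11] P. Dvurechensky and M. Staudigl. Barrier algorithms for constrained non-convex optimization. *ICML*, 2024.

[12] R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.

[13] I. Halupczok and Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. *J. Eur. Math. Soc.*, 2018. Numbering as in arXiv:1509.02376.

[14] R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 1989.

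[15] C. Jin, P. Netrapalli, R. Ge, S. Kakade and M. I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *J. ACM*, 2021.

[16] K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43, 2006.

[17] L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

[18] J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.

[19] S. Li and J. Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.

[20] A. Mokhtari, A. Ozdaglar and A. Jadbabaie. Escaping saddle points in constrained optimization. *NeurIPS*, 2018.

[21] M. Nouiehed, J. D. Lee and M. Razaviyayn. Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024, 2018.

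[22] A. Parusiński. Lipschitz properties of semi-analytic sets. *Ann. Inst. Fourier* 38(4), 1988.

[23] A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.*, 1994.

[24] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.

[25] Y. Zhang, P. Liang and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.
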